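# Steps for Bits: The Price of Block Uploads for Linear-Span Clients in High-Dimensional Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedBCGD, a client trains the whole model for $T$ steps and uploads one parameter block. We determine what such short uploads cost in accuracy. We consider $n$ clients with independent quadratic losses, a common unknown Hessian of condition number $\kappa$, and function-value heterogeneity $\Gamma$. Over the whole run, each client evaluates $T$ exact gradients under the linear-span rule and uploads $b$ bits per model parameter. The compressor, the server and their interaction are arbitrary. Suppose that the dimension is large enough in terms of all other parameters, that $n$ exceeds a burn-in, and that the initial gap is at least the quantity below. Then the minimax excess loss is

$$\frac{\Gamma}{n}\Big(1+\frac{1+\kappa/T^2}{4^b-1}\Big)$$

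up to a factor $\mathcal O(1+b)$. For $b\le1$ this is tight up to constants, and it raises the classical communication lower bound by the factor $1+\kappa/T^2$. A reweighted version of the FedBCGD upload attains the rate. For the original upload with its best constant step size, the corresponding factor is $\Theta(\sqrt\kappa+\kappa/T)$. If the other blocks are frozen, it is $\Theta(\kappa)$.

## 1 Introduction

In Federated Learning (FL), clients train on their own data and a server combines their updates [1]. The uplink is usually the slow direction. Liu et al. [2] address this with FedBCGD, which splits the $d$ parameters into $N$ blocks and one small shared block. In each of $R$ rounds, $K$ clients are assigned to each block. A client takes $T$ local steps on all parameters and uploads only its own block and the shared one.

That work leaves two questions open. First, its communication bounds for FedBCGD gain a factor $1/N$ in the lower-order terms, while the leading statistical term is that of FedAvg. Are $N$ blocks from $N$ different clients then as useful as one full model? Second, its experiments show that freezing the blocks that are not uploaded performs poorly. What does a client gain by training parameters that it never sends?

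We answer both questions for least squares. Gradient noise is small along the flat directions of the loss. Cutting a gradient into blocks moves noise from steep directions into flat ones, where it is up to $\kappa$ times more costly. Local steps on the whole model can even out the noise before the cut. We determine how well this can be done in $T$ steps, and we show that a better compressor cannot replace those steps.

**Table 1.** Worst-case excess loss in units of $\Gamma/(KR)$, for quadratics with a common Hessian and new clients in every round. Each row uploads $\mathcal O(Kd)$ numbers or bits per round. Upper bounds hold after a burn-in. Lower bounds assume that the initial gap is at least the stated loss.

| Upload rule | Excess loss | Result |
|---|---|---|
| Full models from $K$ clients | $\mathcal O(1)$ | Classical; also Theorem 2 |
| One block, other blocks frozen | $\Theta(\kappa)$ | Theorems 2, 3 |
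| One block of the last local iterate [2], best step $\eta\le1/\beta$ | $\Theta(\sqrt\kappa+\kappa/T)$ | Theorems 2, 3 |
| **One block of reweighted local gradients (ours)** | $\mathcal O(1+\kappa/T^2)$ | Theorem 2 |
| **Any $\mathcal O(d/N)$ bits per linear-span client, large $d$ (ours)** | $\Omega(1+\kappa/T^2)$ | Theorem 1 |

**Contributions.** In this quadratic setting we prove the following.

- **A Lower Bound for Every Compressor:** In high dimension, linear-span clients that upload at most $d$ bits each lose a factor $1+\kappa/T^2$ beyond the classical bound. For $T=1$ the span rule imposes no restriction.
- **A Matching Algorithm:** Reweighting the gradients on the local path of FedBCGD attains the bound within a factor $\mathcal O(1+b)$. Up to that factor, and for $b\ge1$, doubling $T$ is worth one uploaded bit per parameter.
- **A Separation from Freezing:** Training all parameters lowers the factor from $\kappa$ to $\sqrt\kappa$ once $T\ge\sqrt\kappa$. With a constant step size, uploading the last iterate cannot lower it further. Reweighting lowers it to a constant.

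## 2 Related Work

**• Local Training:** On quadratics, local steps apply a polynomial in the Hessian to the gradient. Charles and Konečný [3] and Wang [4] use this fact to study the trade between conditioning and bias under uncompressed uploads. With a common Hessian there is no such bias, and we study how the polynomial affects compression. Our heterogeneity measure is that of Li et al. [5].

**• Block Coordinate Methods:** Mishchenko et al. [6] let different workers send different gradient blocks. The closest work to ours is by Philippenko and Dieuleveut [7]. They compute the limiting variance of averaged least-squares SGD for specific compressors, and find that sparsification suffers more from ill-conditioning than partial participation does. We prove that this loss is unavoidable for all short messages in our model, and we find its dependence on $T$. Whitening before sparsification is due to Safaryan et al. [8], who assume that the client and the server know a smoothness matrix. Our algorithm approximates their transformation with $T$ gradient evaluations.

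**• Communication Lower Bounds:** Distributed Gaussian mean estimation gives the bound $\Omega\big(\frac\Gamma n\max\{1,1/b\}\big)$ [9, 10, 11]. Mayekar and Tyagi [12] and, recently, Kim [13] obtain the same bit penalty for quantized stochastic gradients. This penalty contains neither $\kappa$ nor $T$. To our knowledge it was the best available for our problem, and it left a gap of $\kappa$ to the worst-case variance of sparsified SGD. Bounds on the speed of linear convergence under compression [14, 15] concern a different quantity.

**• Techniques:** We use sequential conditioning of Haar matrices [16] and a reduction to Krylov spaces in the spirit of [17]. Lemma 4 is a geometric counterpart of Oohama's converse for the Gaussian CEO problem [18]. Lemma 1 is a discrete form of Szegő's extremal argument [19]. The upper bound uses iterate averaging [20] and randomized rounding as in QSGD [21].

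## 3 Block Uploads with Limited Local Computation

We study

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E f_i(x),\qquad f_i(x)=\tfrac12x^\top Hx-z_i^\top x, \tag{1}$$

where the vectors $z_i$ are independent and identically distributed. Write $x^\star$ for the minimizer and $f^\star=f(x^\star)$. Given positive $\mu\le\beta$, $\Gamma$ and $F$, the class $\mathcal P_d$ consists of the problems with

$$\mu I\preceq H\preceq\beta I,\qquad f(0)-f^\star\le F,\qquad f^\star-\mathbb E\min_xf_i(x)\le\Gamma .$$

The last left-hand side equals $\frac12\mathbb E\|\nabla f_i(x^\star)\|_{H^{-1}}^2$, where $\|v\|_M^2=v^\top Mv$. Hence the gradient heterogeneity in [2] satisfies $G^2\le2\beta\Gamma$. For regression with a common design of $m$ rows and label noise of variance $\sigma^2$, one can take $\Gamma=\sigma^2d/(2m)$ whatever the conditioning. Throughout,

$$\kappa=\beta/\mu,\qquad \Psi=1+\kappa/T^2 .$$

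Problem (1) describes a population much larger than the number of participating clients. Our results do not address linear convergence on a small population whose clients are revisited many times.

### 3.1 The Protocol Class

The *record* of a run consists of all random coins and all bits uploaded so far. Everyone sees the record, so the downlink is free. The record determines who acts next, the length of the next message, and when the run ends.

**Definition 1.** An $(n,T,b,Q)$-protocol involves $n$ clients and obeys the following rules.

1. The server announces at most $Q$ vectors. Each is an arbitrary function of the current record.
2. Client $i$ evaluates $\nabla f_i$ at most $T$ times in total. Each query lies in the span of the vectors announced so far and the client's earlier gradients. The coefficients may depend on everything the client has seen.
3. Each client uploads at most $bd$ bits in total. They are arbitrary functions of its gradients and the current record.
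4. The output $\hat x$ is an arbitrary function of the final record.

The protocol knows $d,\mu,\beta,\Gamma,F$. It accesses $H$ and $z_i$ only through gradients.

Rule 2 is the linear-span rule. It admits local gradient descent, momentum, conjugate gradients and control variates. In particular it admits FedBCGD and FedBCGD+ [2], run with exact gradients and finite-precision uploads. Rule 3 admits any choice of blocks, top-$k$ selection, sketching and vector quantization. Coordinatewise local updates, such as freezing, are outside Rule 2. We treat freezing separately in Theorem 3.

### 3.2 The Whitened FedBCGD Algorithm

A *filter* is a polynomial $p$ of degree less than $T$ that is positive on $[\mu,\beta]$. Its *spread* is

$$\chi(p)=\frac{\max_{h\in[\mu,\beta]}h\,p(h)^2}{\min_{h\in[\mu,\beta]}h\,p(h)^2}.$$

Along local gradient descent $y^{t+1}=y^t-\eta\nabla f_i(y^t)$, we have $\nabla f_i(y^t)=(I-\eta H)^t\nabla f_i(y^0)$. Expanding $p(h)=\sum_{t<T}\alpha_t(1-\eta h)^t$ gives

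$$p(H)\nabla f_i(y^0)=\sum_{t<T}\alpha_t\nabla f_i(y^t).$$

Let $P_1,\dots,P_N$ be the coordinate projections onto the blocks, with $\sum_jP_j=I$. Algorithm 1 needs no shared block.

> **Algorithm 1: Filtered block uploads**
>
> **Input:** a filter $p$ scaled so that $\max_{[\mu,\beta]}hp(h)^2=1$, and a quantizer $\mathcal C$ acting within blocks.
>
> Set $x^0=0$. For $r=0,\dots,R-1$:
>
> 1. **Server:** draw $K$ new clients for each block and announce $x^r$.
> 2. **Client $k$ of block $j$:** run gradient descent on all parameters from $y^0=x^r$. Upload $m_{k,j}=\mathcal C\big(P_j\sum_{t<T}\alpha_t\nabla f_{k,j}(y^t)\big)$.
> 3. **Server:** set $x^{r+1}=x^r-\frac1{K\sqrt\beta}\sum_{j,k}m_{k,j}$.
>
> **Output:** $\hat x=\frac2R\sum_{r=R/2}^{R-1}x^r$.

The model difference of FedBCGD uses equal weights. Its filter is

$$p_{\eta,T}(h)=\frac{1-(1-\eta h)^T}{h}. \tag{2}$$

*Whitened FedBCGD* is Algorithm 1 with a multiple of

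$$p_T(h)=\frac1T\int_0^1U_{T-1}\Big(\sqrt{1-t^2h/\beta}\Big)^2dt, \tag{3}$$

where $U_{T-1}(\cos\varphi)=\sin T\varphi/\sin\varphi$ is the Chebyshev polynomial of the second kind. Since $U_{T-1}^2$ is even of degree $2T-2$, the polynomial $p_T$ has degree $T-1$.

## 4 Theoretical Guarantees

Proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 Lower Bound for Arbitrary Uploads

**Theorem 1 (Lower bound).** Fix $\mu,\beta,\Gamma,F$, a real $b>0$, positive integers $n,T,Q$, and $\delta>0$. For all sufficiently large $d$, every $(n,T,b,Q)$-protocol has a problem in $\mathcal P_d$ on which, with probability at least $1-\delta$,

$$f(\hat x)-f^\star\ \ge\ c\,\min\Big\{F,\ \frac\Gamma n\Big(1+\frac{\Psi}{(1+b)(4^b-1)}\Big)\Big\}.$$

For $b\le1$ the second argument has order $\Psi\Gamma/(nb)$, against $\Gamma/(nb)$ in [9, 10, 11, 13]. Taking $n=NKR$ and $b=\mathcal O(1/N)$ gives the last row of Table 1.

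Liu et al. [2] ask how blocks should be formed and which block a client should upload. Within Definition 1, no answer to these questions improves on the worst-case bound of Theorem 1.

When $T=1$, each query depends only on the record and can be announced. The theorem then covers every method that compresses one gradient per client.

### 4.2 Theoretical Results of Whitened FedBCGD

**Theorem 2 (Upper bound).** Let $\mathcal C$ be unbiased, use independent randomness in each call, and satisfy

$$\mathbb E\|\mathcal C(v)-v\|^2\le\omega\big(\|v\|^2+\Gamma/N\big),\qquad 0\le\omega\le\tfrac12 .$$

Put $\chi=\chi(p)$ and $J=\sqrt{\kappa\chi}$. Let $\chi'=1$ if $N=1$, and $\chi'=\chi$ otherwise. If $R\ge J$ is a multiple of $4$, then for every $d$ and every problem in $\mathcal P_d$, Algorithm 1 satisfies

$$\mathbb Ef(\hat x)-f^\star\le C(\chi'+\omega\chi)\frac{\Gamma}{KR}+C\chi J(F+\Gamma)e^{-R/(8J)} .$$

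The filter (3) has $\chi(p_T)\le16\Psi$.

**Corollary 1 (Minimax rate).** Suppose that

$$n\ge C(1+1/b)\sqrt{\kappa\Psi}\,\ln\big(2\kappa(1+F/\Gamma)\big). \tag{4}$$

For all sufficiently large $d$, a quantized version of Whitened FedBCGD is an $(n,T,b,n)$-protocol that, on every problem in $\mathcal P_d$, satisfies with probability at least $0.9$

$$f(\hat x)-f^\star\le C\,\frac\Gamma n\Big(1+\frac\Psi{4^b-1}\Big).$$

When $F$ is at least this rate, Theorem 1 matches it within a factor $\mathcal O(1+b)$. In this regime and for $b\ge1$, the uncompressed rate $\Gamma/n$ is attainable if $T2^b\gtrsim\sqrt\kappa$. It is attainable only if $T2^b\sqrt{1+b}\gtrsim\sqrt\kappa$.

For total communication the factor $1+b$ disappears. Fix $T$. Call $(n,b)$ *sufficient for $\epsilon$* if, for some $Q$ and all large $d$, an $(n,T,b,Q)$-protocol has excess loss at most $\epsilon$ with probability at least $0.9$ throughout $\mathcal P_d$. Its total upload budget is $nbd$ bits.

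**Corollary 2 (Communication complexity).** Let $\epsilon$ be small enough in terms of $\kappa,\Gamma,F$.

1. For each $b\le1$, the least sufficient $n$ satisfies $nb=\Theta\big(\frac\Gamma\epsilon\Psi\big)$.
2. Over all sufficient pairs, $\inf nb=\Theta\big(\frac\Gamma\epsilon\ln(2\Psi)\big)$.

Once $b\le1$, making the blocks smaller does not change the order of the total upload. When $T\ll\sqrt\kappa$, many short uploads cost $\Theta(\Psi/\ln\Psi)$ times as many bits as fewer, longer ones.

### 4.3 Theoretical Results of Freezing and FedBCGD

**Theorem 3 (Freezing and fixed filters).** Fix $N\ge2$ nonempty blocks and any shared block. Let each of $R$ rounds use $K$ new clients per block. Uploads may be exact real numbers, and the server is arbitrary and may know $H$. On some problem in $\mathcal P_d$, with probability at least $0.15$,

$$f(\hat x)-f^\star\ge\min\Big\{F,\ \frac{\chi\,\Gamma}{2KR}\Big\}$$

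in each of the following cases.

1. **Freezing:** each client evaluates only the partial derivatives in its own block and the shared block, any number of times. Here $\chi=\kappa$.
2. **Fixed filter:** each client uploads only those two blocks of $p(H)\nabla f_i(x)$, where $p$ is one fixed filter and the server chooses $x$. Here $\chi=\chi(p)$.

For the FedBCGD filter (2),

$$\tfrac13\max\{\sqrt\kappa,\kappa/T\}\le\inf_{0<\eta\le1/\beta}\chi(p_{\eta,T})\le3\max\{\sqrt\kappa,\kappa/T\}.$$

Theorem 2 matches both cases up to constants after its burn-in, using a constant filter in the first. Since the server is arbitrary, server momentum cannot remove these losses. The advantage of full local training over freezing agrees qualitatively with Figure 5 of [2], although that experiment uses neural networks.

## 5 Conclusion

For high-dimensional quadratics with a common Hessian and linear-span clients, short uploads inflate the statistical error by $\Theta(1+\kappa/T^2)$. Training all parameters and sending one quantized block is optimal among such uploads, provided that the local gradients are reweighted. Three questions remain open: removing the span rule for $T\ge2$, closing the factor $1+b$, and extending the upper bound to client-dependent Hessians and minibatch gradients.

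## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] J. Liu, F. Shang, Y. Liu, H. Liu, Y. Li, Y. Gong. FedBCGD: Communication-efficient accelerated block coordinate gradient descent for federated learning. ACM Multimedia, 2024. arXiv:2603.05116.

[3] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[4] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

[5] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. ICLR, 2020.

[6] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437.

[7] C. Philippenko, A. Dieuleveut. Compressed and distributed least-squares regression: Convergence rates with applications to federated learning. JMLR 25, 2024.

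[8] M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245.

[9] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.

[10] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[11] Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. COLT, 2018.

[12] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[13] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

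[14] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.

[15] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inf. Theory, 2022.

[16] Y. M. Lu. Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.

[17] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[18] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. IEEE Trans. Inf. Theory, 1998.

[19] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. 1958.

[20] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

[21] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

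## Appendix A: Standard Facts and Notation

**Fact 1 (Haar conditioning; see [16]).** Let $O$ be a Haar orthogonal matrix. Reveal finitely many products $Ou$ or $O^\top v$, where each argument is a function of earlier products and of randomness independent of $O$. Let $\mathcal E$ be the span of the vectors $u$ and $O^\top v$. Given everything revealed, the restriction of $O$ to $\mathcal E^\perp$ is a uniformly random isometry onto $(O\mathcal E)^\perp$.

**Fact 2 (Poisson and Jensen).** Let $P(z)=a\prod_j(z-z_j)$ be a nonzero polynomial and let $0<r<1$. Let $\pi^{(r)}$ be the probability measure on $[0,2\pi)$ with density $\frac{1-r^2}{2\pi|e^{\mathrm i\varphi}-r|^2}$. Then

$$\ln|P(r)|\le\int\ln|P(e^{\mathrm i\varphi})|\,d\pi^{(r)},\qquad \exp\int_0^{2\pi}\ln|P(e^{\mathrm i\varphi})|\frac{d\varphi}{2\pi}=|a|\prod_j\max\{1,|z_j|\}.$$

In Appendices B and C, $d\to\infty$ with all other parameters fixed. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over protocols. Lemmas 2 and 3 contain finitely many such quantities. After those lemmas we work on an event of probability tending to one, on which all of them are bounded by one deterministic sequence tending to zero.

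## Appendix B: Main Lemmas

The first lemma selects the spectrum. On this spectrum, a low-degree polynomial that is large at $\mu$ has a large weighted norm, for all weights with a given geometric mean.

**Lemma 1 (Hard spectrum).** For every $\underline W\in(0,1]$ there are $h_1,\dots,h_L\in[\mu,\beta]$ and positive probabilities $\pi_1,\dots,\pi_L$ with the following property. If $g$ is a real polynomial of degree less than $T$, and $W_\ell\in(0,1]$ satisfy $\sum_\ell\pi_\ell\ln W_\ell\ge\ln\underline W$, then

$$\sum_\ell\pi_\ell W_\ell\,h_\ell\,g(h_\ell)^2\ge\frac{\underline W\mu\Psi}{70}\,g(\mu)^2 .$$

*Proof.* Put $r=T/(T+1)$ and

$$h(z)=\mu+(\beta-\mu)\frac{(1-rz)(1-r/z)}{(1+r)^2}.$$

Then $h(r)=\mu$. On the unit circle $h$ is real, and

$$\beta\ge h(z)\ge\mu+\frac{\beta-\mu}{(2T+1)^2}\ge\frac{\mu\Psi}9. \tag{5}$$

The function $P(z)=z^{T-1}g(h(z))$ is a polynomial of degree at most $2T-2$. We may assume $g(\mu)\ne0$ and scale $g$ so that $\max_{|z|=1}|P(z)|=1$. By Fact 2,

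$$\mathcal M:=\exp\int\ln g(h(e^{\mathrm i\varphi}))^2\,d\pi^{(r)}\ge r^{2T-2}g(\mu)^2\ge e^{-2}g(\mu)^2. \tag{6}$$

To discretize the integral, we need a lower bound on $\mathcal M$ that does not depend on $g$. Factoring $P$ gives

$$1\le|a|\prod_j(1+|z_j|)\le4^{T-1}|a|\prod_j\max\{1,|z_j|\}.$$

So the uniform average of $\ln|P|$ on the circle is at least $-(T-1)\ln4$. Also $\ln|P|\le0$ there, and the density of $\pi^{(r)}$ is at most $2T+1$ times the uniform density. Hence $\mathcal M\ge m_T:=16^{-(T-1)(2T+1)}$.

Set $\varepsilon=\underline Wm_T/100$. Cut the circle into $L$ equal arcs. Let $\pi_\ell$ be the $\pi^{(r)}$-mass of arc $\ell$, and let $h_\ell$ be the value of $h$ at its midpoint. By Bernstein's inequality for trigonometric polynomials, $\varphi\mapsto g(h(e^{\mathrm i\varphi}))$ is $T$-Lipschitz. Therefore $\ln(g^2+\varepsilon)$ is $T/\sqrt\varepsilon$-Lipschitz in $\varphi$. For $L$ large in terms of $T$ and $\underline W$ only,

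$$\exp\sum_\ell\pi_\ell\ln\big(g(h_\ell)^2+\varepsilon\big)\ge0.99\,\mathcal M .$$

The arithmetic–geometric mean inequality now gives

$$\sum_\ell\pi_\ell W_\ell g(h_\ell)^2\ge\sum_\ell\pi_\ell W_\ell\big(g(h_\ell)^2+\varepsilon\big)-\varepsilon\ge0.98\,\underline W\mathcal M .$$

Combine this with (5), (6) and $9e^2/0.98<70$. ∎

**The hard problem.** Scaling $x$ and all $z_i$ by a common factor lets us assume $\Gamma=1/2$. Fix

$$\nu\in(0,1),\qquad \bar\rho>4^{b/(1-\nu)}-1,\qquad \rho_0=\min\{1,\bar\rho\}. \tag{7}$$

Take $h_\ell,\pi_\ell$ from Lemma 1 with $\underline W=\rho_0/(e\bar\rho)$. Put $h_0=\mu$, $\nu_0=\nu$, and $\nu_\ell=(1-\nu)\pi_\ell$ for $\ell\ge1$.

Split $\mathbb R^d$ into coordinate subspaces $V_0,\dots,V_L$ whose dimensions satisfy $d_\ell/d\to\nu_\ell$. Let $E_\ell$ be the projection onto $V_\ell$, and let $\Lambda=\sum_\ell h_\ell E_\ell$. The $h_\ell$ need not be distinct. Fix $\theta\in V_0$ with $\|\theta\|^2=2F$.

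Draw a Haar matrix $O$ and independent vectors $\xi_i\sim\mathcal N(0,I/d)$. Set

$$H=O\Lambda O^\top,\qquad z_i=O\tilde z_i,\qquad \tilde z_i=\Lambda^{1/2}(\theta+\xi_i).$$

For each fixed $O$ this is a problem in $\mathcal P_d$, and

$$f(x)-f^\star=\tfrac12\|\Lambda^{1/2}O^\top x-\theta\|^2. \tag{8}$$

Let $v_1,\dots,v_Q$ be the announced vectors, padded with zeros if necessary. Put $q=Q+1$ and $v_q=\hat x$. Define

$$\mathcal S_k=\operatorname{span}\{E_\ell O^\top v_j:\ j\le k,\ 0\le\ell\le L\},\qquad\mathcal S=\mathcal S_q .$$

These spaces are invariant under every $E_\ell$, and hence under $\Lambda$.

**Lemma 2 (Form of the output).** There are random unit vectors $w_1,\dots,w_q$, random polynomials $g_1,\dots,g_n$ of degree less than $T$, and a random $a\in\mathbb R^q$ such that

$$y:=\sum_ig_i(\Lambda)\tilde z_i+\sum_ka_kw_k\quad\text{satisfies}\quad y\in\mathcal S,\quad E_0y=E_0O^\top\hat x. \tag{9}$$

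Moreover, if $u_1,\dots,u_{n+q}$ is the list $\xi_1,\dots,\xi_n,w_1,\dots,w_q$, then

$$\langle u_j,E_\ell u_{j'}\rangle=\nu_\ell\delta_{jj'}+o(1),\qquad\langle u_j,\theta\rangle=o(1). \tag{10}$$

*Proof.* Condition on the coins and the $\xi_i$. Let $\mathcal K=\operatorname{span}\{\Lambda^t\tilde z_i:t<T,\ i\le n\}$. First reveal $O$ on $\mathcal K$. Whenever $v_k$ is announced, reveal $O^\top v_k$, and then reveal $O$ on $\mathcal S_k$.

We check that $v_k$ is determined by what was revealed before it. The gradient of $f_i$ at $Ou$ is $O(\Lambda u-\tilde z_i)$. By the span rule and induction on $t$, if client $i$ computes its $t$-th gradient before $v_k$ is announced, then the query and the gradient lie in

$$O\big(\mathcal S_{k-1}+\operatorname{span}\{\Lambda^s\tilde z_i:s<t\}\big).$$

So the run up to that announcement, including every message, can be computed from the restriction of $O$ to $\mathcal E_k:=\mathcal K+\mathcal S_{k-1}$.

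Decompose $v_k$ along $O\mathcal E_k$ and its orthogonal complement. By Fact 1, $O^\top v_k\in\mathcal E_k+\mathbb Rw_k$, where $w_k$ is uniform on the unit sphere of $\mathcal E_k^\perp$ given the past. If $v_k\in O\mathcal E_k$, draw such a $w_k$ using extra randomness.

Subtracting an element of $\mathcal S_{k-1}$ from $O^\top v_k$ gives a vector $y_k\in\mathcal S_k\cap(\mathcal K+\mathbb Rw_k)$. By induction, $E_0\mathcal S_k=\operatorname{span}\{E_0y_j:j\le k\}$. Since $E_0O^\top\hat x\in E_0\mathcal S_q$, some linear combination $y$ of the $y_k$ satisfies (9).

Given the past, $w_k$ is distributed as the normalized projection onto $\mathcal E_k^\perp$ of a fresh $\mathcal N(0,I/d)$ vector. The dimension of $\mathcal E_k$ is at most $nT+(L+1)q$, so projection and normalization move that vector by $o(1)$. Independent $\mathcal N(0,I/d)$ vectors satisfy (10), and therefore so does our list. ∎

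The next lemma isolates the part of each client's noise that the uploads have not revealed.

**Lemma 3 (Unrevealed noise).** For $i\le n$ and $1\le\ell\le L$, there are random $r_{i\ell}\in V_\ell$ and $s_{i\ell}\in(0,1]$ such that:

1. $r_{i\ell}\perp\mathcal S$.
2. Both $\langle r_{i\ell},\xi_j\rangle$ and $\langle r_{i\ell},r_{j\ell}\rangle$ equal $\nu_\ell s_{i\ell}\delta_{ij}+o(1)$.
3. For every $i$, $\ \sum_{\ell\ge1}\nu_\ell\ln(1/s_{i\ell})\le b\ln4+o(1)$.

*Proof.* Let $\mathcal G$ be generated by $O$ and the final record. The space $\mathcal S$ is $\mathcal G$-measurable. With $O$ and the coins fixed, each message of client $i$ is a function of $\xi_i$ and earlier messages. The inputs $(\xi_1,\dots,\xi_n)$ that produce a given record therefore form a product set. Hence the $\xi_i$ are independent given $\mathcal G$.

Put $m=\lceil\sqrt d\,\rceil$ and $M_{i\ell}=\mathbb E[E_\ell\xi_i\xi_i^\top E_\ell\mid\mathcal G]$. Let $\mathcal U_{i\ell}\subset V_\ell$ be spanned by $E_\ell\mathcal S$ and $m$ leading eigenvectors of $M_{i\ell}$. Let $r_{i\ell}$ be the projection of $\xi_i$ onto $V_\ell\cap\mathcal U_{i\ell}^\perp$, and put $s_{i\ell}=\|r_{i\ell}\|^2/\|E_\ell\xi_i\|^2$. Part 1 is immediate. So is part 2 for $i=j$, because $\|E_\ell\xi_i\|^2=\nu_\ell+o(1)$.

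The conditional second-moment matrix of $r_{i\ell}$ has operator norm at most $\operatorname{tr}(M_{i\ell})/m$. For $j\ne i$ and $u\in\{\xi_j,r_{j\ell}\}$, conditional independence gives

$$\mathbb E\langle r_{i\ell},u\rangle^2\le\frac1m\,\mathbb E\Big[\mathbb E[\|\xi_i\|^2\mid\mathcal G]\;\mathbb E[\|\xi_j\|^2\mid\mathcal G]\Big]=\frac1m\,\mathbb E\big[\|\xi_i\|^2\|\xi_j\|^2\big]=\frac1m .$$

This proves part 2.

For part 3, fix $O$, the coins, and all $\xi_j$ with $j\ne i$. The record is then determined by the bits of client $i$. Thus $(\mathcal U_{i\ell})_\ell$ is one of at most $2^{bd}$ tuples, and the list of tuples does not depend on $\xi_i$.

Consider one fixed tuple, with dimensions $k_\ell\le m+q$. The corresponding ratios $s_\ell$ are independent $\mathrm{Beta}(\lambda_\ell,k_\ell/2)$ variables, where $\lambda_\ell=(d_\ell-k_\ell)/2$. With $\mathrm B$ the beta function,

$$\mathbb E\,s_\ell^{-(\lambda_\ell-2)}=\frac{\mathrm B(2,k_\ell/2)}{\mathrm B(\lambda_\ell,k_\ell/2)}\le d^{k_\ell/2}.$$

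Markov's inequality and a union bound show that all the tuples satisfy

$$\sum_\ell(\lambda_\ell-2)\ln(1/s_\ell)\le bd\ln2+d^{3/4},$$

except with probability at most $e^{-d^{3/4}}d^{L(m+q)/2}\to0$. Since $\lambda_\ell-2=(1+o(1))\nu_\ell d/2$, part 3 follows. ∎

The vector $y$ is orthogonal to all the unrevealed noise. We now show that this forces its fresh component $\sum_ka_kw_k$ to be large.

**Lemma 4 (Unavoidable fresh noise).** With probability tending to one,

$$\|a\|^2\ge\frac{\mu\Psi}{200\bar\rho}\sum_ig_i(\mu)^2 .$$

*Proof.* Put $w=\sum_ka_kw_k$ and $\rho_{i\ell}=1/s_{i\ell}-1$. Fix $\ell\ge1$ and omit it from $r_{i\ell},s_{i\ell},\rho_{i\ell}$. Define

$$\gamma_i=\sqrt{h_\ell}\,g_i(h_\ell),\qquad Z^2=\|a\|^2+\sum_i\gamma_i^2,\qquad X_\ell=\sum_i\frac{\gamma_i^2}{\rho_i+\rho_0}.$$

Since $\theta\in V_0$, we have $E_\ell y=E_\ell(\sum_i\gamma_i\xi_i+w)$. Let $t_i=r_i-s_iE_\ell\xi_i$. From $\langle y,r_i\rangle=0$, Lemma 3(2) and (10),

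$$\langle w,t_i\rangle=-\nu_\ell s_i\gamma_i+o(1)Z,\qquad\langle t_i,t_j\rangle=\nu_\ell s_i(1-s_i)\delta_{ij}+o(1).$$

Set $t=\sum_i\frac{\gamma_i}{s_i(\rho_i+\rho_0)}t_i$. Its coefficients are at most $|\gamma_i|/\rho_0$ in absolute value, because $s_i(\rho_i+\rho_0)=1-s_i+s_i\rho_0\ge\rho_0$. Hence

$$\langle w,t\rangle=-\nu_\ell X_\ell+o(1)Z^2,\qquad\|t\|^2=\nu_\ell\sum_i\frac{\gamma_i^2\rho_i}{(\rho_i+\rho_0)^2}+o(1)Z^2\le\nu_\ell X_\ell+o(1)Z^2 .$$

It follows that

$$0\le\|E_\ell w+t\|^2\le\nu_\ell\big(\|a\|^2-X_\ell\big)+o(1)Z^2 .$$

By Lemma 3(3), the $\rho_i$ are bounded independently of $d$. So $\sum_i\gamma_i^2=\mathcal O(X_\ell)$, and the error term can be absorbed:

$$X_\ell\le(1+o(1))\|a\|^2\qquad(1\le\ell\le L). \tag{11}$$

By Lemma 3(3) and (7), for large $d$ each client satisfies $\sum_\ell\pi_\ell\ln(1+\rho_{i\ell})\le\ln(1+\bar\rho)$. We claim that $W_\ell=\rho_0/(\rho_{i\ell}+\rho_0)$ meets the hypothesis of Lemma 1. Bernoulli's inequality gives

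$$\sum_\ell\pi_\ell\ln\frac1{W_\ell}\le\frac1{\rho_0}\sum_\ell\pi_\ell\ln(1+\rho_{i\ell})\le\frac{\ln(1+\bar\rho)}{\rho_0}.$$

The right side is at most $1$ if $\bar\rho\le1$, and at most $\ln(e\bar\rho)$ otherwise. In both cases it is at most $\ln(1/\underline W)$, which proves the claim. Lemma 1 then yields

$$\sum_\ell\pi_\ell\frac{h_\ell\,g_i(h_\ell)^2}{\rho_{i\ell}+\rho_0}\ge\frac{\mu\Psi}{70e\bar\rho}\,g_i(\mu)^2 .$$

Sum over $i$, apply (11), and use $70e<200$. ∎

## Appendix C: Proof of Theorem 1

Put $\tau=\mu\sum_ig_i(\mu)$. By (8) and (9),

$$2\big(f(\hat x)-f^\star\big)\ge\|\sqrt\mu E_0y-\theta\|^2=\Big\|(\tau-1)\theta+\mu\sum_ig_i(\mu)E_0\xi_i+\sqrt\mu\sum_ka_kE_0w_k\Big\|^2 .$$

By (10), the Gram matrix of $\theta$, the $E_0\xi_i$ and the $E_0w_k$ tends to $\operatorname{diag}(2F,\nu,\dots,\nu)$. Whatever the coefficients, the right side therefore equals

$$(1+o(1))\Big[2F(1-\tau)^2+\nu\mu^2\sum_ig_i(\mu)^2+\nu\mu\|a\|^2\Big].$$

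Apply Lemma 4 and the inequality $\mu^2\sum_ig_i(\mu)^2\ge\tau^2/n$. Recalling that $\Gamma=1/2$, we obtain

$$f(\hat x)-f^\star\ge(1+o(1))\big[F(1-\tau)^2+D\tau^2\big],\qquad D=\frac{\nu\Gamma}n\Big(1+\frac\Psi{200\bar\rho}\Big).$$

For every $\tau$ the bracket is at least $FD/(F+D)\ge\frac12\min\{F,D\}$. So the excess loss is at least $\frac13\min\{F,D\}$ with probability tending to one, uniformly over protocols. By averaging, some fixed $O$ gives at least the same probability.

It remains to choose the parameters in (7). The choice $\nu=1/2$, with any admissible $\bar\rho$, gives $D\ge\Gamma/(2n)$. The choice $\nu=1/(2+b)$ gives

$$4^{b/(1-\nu)}-1=4^{b+b/(1+b)}-1<4^{b+\min\{b,1\}}-1\le5(4^b-1).$$

We may then take $\bar\rho=5(4^b-1)$, so that

$$D\ge\frac\Gamma n\cdot\frac{\Psi}{1000(2+b)(4^b-1)} .$$

Use the choice with the larger bound. That bound is at least the average of the two, which proves the theorem. ∎

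## Appendix D: Proofs of Theorem 2 and Its Corollaries

### D.1 The convergence bound

Put $A=Hp(H)$, $\gamma=\beta^{-1/2}$ and $e_r=x^r-x^\star$. Since $1/\chi\le hp(h)^2\le1$ on $[\mu,\beta]$,

$$I/J\preceq\gamma A\preceq I,\qquad\|A^{-1}v\|_H^2\le\chi\|v\|^2,\qquad\mathbb E\|p(H)\nabla f_i(x^\star)\|^2\le2\Gamma .$$

Also $p(H)\nabla f_i(x^r)=Ae_r+p(H)\nabla f_i(x^\star)$. Therefore

$$e_{r+1}=(I-\gamma A)e_r-\gamma(\zeta_r+\zeta_r'),\qquad\zeta_r=\frac1K\sum_{j,k}P_j\,p(H)\nabla f_{k,j}(x^\star),$$

where $\zeta_r'$ is $1/K$ times the sum of the quantization errors. The sequence $\zeta_0,\zeta_0',\zeta_1,\dots$ is a martingale difference sequence. With $\Delta_r=\mathbb E\|Ae_r\|^2$,

$$\mathbb E\|\zeta_r\|^2\le\frac{2\Gamma}K,\qquad\mathbb E\|A^{-1}\zeta_r\|_H^2\le\frac{2\chi'\Gamma}K,\qquad\mathbb E\|\zeta_r'\|^2\le\frac\omega K(\Delta_r+3\Gamma). \tag{12}$$

For $N=1$, the middle bound uses $A^{-1}p(H)=H^{-1}$.

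Let $\Phi_r=\mathbb E\langle e_r,Ae_r\rangle/\gamma$. Then $\Phi_r/J\le\Delta_r\le\Phi_r$. Since $p\le\mu^{-1/2}$ on $[\mu,\beta]$, we also have $\Phi_0\le2\sqrt\kappa F$. Expanding the recursion and using $\gamma A\preceq I$ gives

$$\Phi_{r+1}\le\Phi_r-\Delta_r+\mathbb E\|\zeta_r+\zeta_r'\|^2\le\Phi_r-\tfrac12\Delta_r+4\Gamma .$$

Consequently,

$$\Phi_r\le2\sqrt\kappa Fe^{-r/(2J)}+8J\Gamma,\qquad\sum_{s=R/4}^{R-1}\Delta_s\le2\Phi_{R/4}+6R\Gamma. \tag{13}$$

Unrolling the recursion from round $R/4$ gives

$$\hat x-x^\star=\frac2R\sum_{r=R/2}^{R-1}(I-\gamma A)^{r-R/4}e_{R/4}-\frac2R\sum_{s=R/4}^{R-1}B_sA^{-1}(\zeta_s+\zeta_s'),$$

where $B_s=\gamma A\sum_{r=\max\{s+1,R/2\}}^{R-1}(I-\gamma A)^{r-s-1}$. Each $B_s$ commutes with $H$ and satisfies $0\preceq B_s\preceq I$. Cross terms have zero mean, so (12) yields

$$\mathbb E\|\hat x-x^\star\|_H^2\le\chi e^{-R/(2J)}\Phi_{R/4}+\frac{6\chi'\Gamma}{KR}+\frac{4\chi\omega}{KR^2}\sum_{s=R/4}^{R-1}(\Delta_s+3\Gamma).$$

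Insert (13) and use $\sqrt\kappa\le J\le R$. Since $f(\hat x)-f^\star=\frac12\|\hat x-x^\star\|_H^2$, the stated bound follows.

### D.2 The spread of the whitening filter

For $s\in[0,1]$, let

$$\psi(s)=s\,p_T(\beta s^2)=\frac1T\int_0^sU_{T-1}\big(\sqrt{1-t^2}\big)^2dt .$$

This function is increasing. Substituting $t=\sin\varphi$ and integrating the Fejér kernel gives

$$\psi(1)\le\int_0^{\pi/2}\frac{\sin^2T\varphi}{T\sin^2\varphi}\,d\varphi=\frac\pi2 .$$

If $t\le1/T$, then $T\varphi\le\pi/2$, so $\sin T\varphi\ge\frac2\pi T\sin\varphi$. Thus $\psi(s)\ge\frac4{\pi^2}\min\{Ts,1\}$. In particular $p_T$ is positive on $[\mu,\beta]$, and

$$\chi(p_T)=\frac{\psi(1)^2}{\psi(\kappa^{-1/2})^2}\le\frac{\pi^6}{64}\max\{1,\kappa/T^2\}\le16\Psi .$$

This completes the proof of Theorem 2. ∎

### D.3 Proof of Corollary 1

Fix an integer $j\ge1$. For a block $v\in\mathbb R^k$, let $m\ge0$ be the least integer with $\|v\|\le2^m\sqrt{\Gamma/N}$. Round each coordinate, without bias, to an adjacent multiple of $2^{m-j}\sqrt{\Gamma/(Nk)}$. The total variance is at most

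$$4^{m-j-1}\Gamma/N\le4^{-j}\big(\|v\|^2+\Gamma/N\big),$$

so Theorem 2 applies with $\omega=4^{-j}$.

The resulting integer vector has $\ell_1$-norm at most $(2^j+1)k$. The number of such vectors is at most

$$2^k\binom{(2^j+2)k}{k}\le\big(2e(2^j+2)\big)^k\le2^{(j+4)k}.$$

Reserve $k$ further bits for $m$, for a total of $(j+5)k$. If $m$ does not fit, send an arbitrary message. By (13), all blocks in the run without this truncation have second moments bounded independently of $d$. So the probability of any overflow tends to zero as the block sizes grow.

If $b\ge6$, take $N=1$ and $j=\lfloor b\rfloor-5$. If $b<6$, take $j=1$ and $N=\lceil12/b\rceil$ nearly equal blocks, each of size at most $2d/N$. In both cases a client uploads at most $bd$ bits.

Take $K=1$, and let $R$ be the largest multiple of $4$ with $NR\le n$. Under (4), the exponential term in Theorem 2 is $\mathcal O(\Gamma/R)$. The expected loss without truncation is therefore $\mathcal O\big(\frac\Gamma n(1+4^{-b}\Psi)\big)$ if $b\ge6$, and $\mathcal O\big(\frac{\Gamma\Psi}{nb}\big)$ if $b<6$. Markov's inequality and the overflow bound finish the proof. ∎

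### D.4 Proof of Corollary 2

For $\epsilon<cF$, Theorem 1 shows that every sufficient pair satisfies

$$nb\ge c\,\frac\Gamma\epsilon\Big(b+\frac{b\,\Psi}{(1+b)(4^b-1)}\Big).$$

If $b\le1$, then $4^b-1\le3b$, and the parenthesis is at least $\Psi/6$. If $1<b\le\frac14\log_2\Psi$, it is at least $\sqrt\Psi/2$. Otherwise it is at least $\max\{1,\frac14\log_2\Psi\}$. This proves both lower bounds.

For the upper bounds, apply Corollary 1. In part 1 take $n=\lceil C\Psi\Gamma/(b\epsilon)\rceil$. In part 2 take $b=\log_2(2\Psi)$ and $n=\lceil C\Gamma/\epsilon\rceil$. Both choices satisfy (4) for small $\epsilon$. ∎

## Appendix E: Proof of Theorem 3

Choose two coordinates in different non-shared blocks, with unit vectors $\mathbf e_1,\mathbf e_2$, and put $v_\pm=(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. In the freezing case set $p\equiv1$, so that $\chi(p)=\kappa$.

Let $h_+$ and $h_-$ maximize and minimize $hp(h)^2$ on $[\mu,\beta]$. Let $Hv_\pm=h_\pm v_\pm$, and let $H=\mu I$ on the remaining coordinates. For a scalar $\theta$ and independent $\xi_i\sim\mathcal N(0,1)$, set

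$$z_i=\sqrt{2\Gamma h_+}\,\xi_iv_++\theta\sqrt{h_-}\,v_- .$$

This problem belongs to $\mathcal P_d$ if $\theta^2\le2F$, and

$$f(x)-f^\star\ge\tfrac12\big(\sqrt{h_-}\langle x,v_-\rangle-\theta\big)^2. \tag{14}$$

In both cases of the theorem, a client's upload depends on its data only through the coordinates of $p(H)z_i$ in its own block and the shared block. For the $2KR$ clients assigned to the two chosen blocks, the only such coordinate that can be nonzero is

$$\frac1{\sqrt2}\Big(\sqrt{2\Gamma h_+}\,p(h_+)\,\xi_i\pm\theta\sqrt{h_-}\,p(h_-)\Big).$$

For every other client, all these coordinates vanish. The run can therefore be simulated from $2KR$ independent $\mathcal N(\theta,2\Gamma\chi)$ observations. Their mean is sufficient for $\theta$ and has variance $s^2=\chi\Gamma/(KR)$.

Let $\theta=\pm\min\{s,\sqrt{2F}\}$ with equal probabilities. Any guess of the sign fails with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. Apply this to the sign of $\langle\hat x,v_-\rangle$. When that guess fails, (14) gives excess loss at least $\min\{s^2/2,F\}$. One of the two values of $\theta$ thus gives the claimed bound.

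Finally, let $\eta\le1/\beta$ and $h_*=1/(\eta T)$, so that $h_*\ge\beta/T$. For $u\in[0,1]$,

$$(1-e^{-1})\min\{1,Tu\}\le1-(1-u)^T\le\min\{1,Tu\}.$$

Hence $h\,p_{\eta,T}(h)^2$ lies between $1/3$ and $1$ times $\min\{h/h_*^2,1/h\}$. On $[\mu,\beta]$, the ratio of the maximum to the minimum of the latter function is $\max\{h_*/\mu,\beta/h_*\}$ if $h_*\in[\mu,\beta]$, and $\kappa$ otherwise. This ratio is always at least $\max\{\sqrt\kappa,\kappa/T\}$, with equality at $h_*=\max\{\sqrt{\mu\beta},\beta/T\}$. ∎
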